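# Does more ambiguity make minimax learning easier?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known excess risk bounds for learning with Wasserstein ambiguity sets improve as the radius grows. We ask whether the learning problem itself becomes easier. We first show that local worst-case risks converge uniformly if and only if a shattering dimension defined on two-point distributions is finite. For Lipschitz classes on bounded geodesic spaces, we then determine exactly which sets of pairs (radius, order) can be the set where convergence fails. In particular, a class can be learnable on an arbitrary closed set of small radii and unlearnable at the others. Monotonicity in the radius returns under a covering condition, at a price that is linear in the dimension. For classification there is a single critical radius, common to all finite orders.

## 1 Introduction

A statistical learning problem consists of an instance space $\mathcal Z$ and a class $\mathcal F$ of loss functions on it, called hypotheses. In the local minimax framework of Lee and Raginsky [1], a hypothesis is judged by its *local worst-case risk*
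$$R_{\varrho,p}(P,f):=\sup\{\mathbf E_Q f:\ W_p(P,Q)\le\varrho\},$$
where $W_p$ is the Wasserstein distance of order $p$. Given an i.i.d. sample from $P$ with empirical distribution $P_n$, *local minimax ERM* minimizes $R_{\varrho,p}(P_n,f)$ over $\mathcal F$.

The excess risk bound in [1, Theorem 3] combines the sup-norm entropy integral of $\mathcal F$ with a term that decreases in $\varrho$. The remark following it reads this as a sign that ambiguity helps learnability. Later work has varied the assumptions and improved the dependence on $\varrho$ [2–5]. These results give sufficient conditions, so they cannot show that one radius is easier than another.

Necessary and sufficient conditions for uniform convergence are known when the risk is linear in $P$. At $\varrho=0$, the condition is finiteness of the fat-shattering dimension [6]. At $p=\infty$, the same theory applies to the adversarial losses, and the answer can differ from that at $\varrho=0$ in either direction [7, 8]. For $\varrho>0$ and $p<\infty$, all instances share one transport budget, and the risk is no longer linear.

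We ask the following question: *for a fixed class, what can the set of learnable pairs $(\varrho,p)$ look like?* To our knowledge, it has not been studied.

In Section 2, we show that the local worst-case risk is determined by its values at two-point distributions. We also construct a class whose complexity is visible only at selected transport distances.

In Section 3, we characterize uniform convergence at every radius and order (Theorem 1). We then classify the regions where it can fail (Theorem 2). Apart from the obvious restrictions there is exactly one constraint: every point of failure is joined to the edge $p=\infty$ by an L-shaped path of failures. We also prove that a larger radius is never much harder when the space has a small cover (Theorem 3).

In Section 4, we identify the critical radius for classification (Theorem 4).

As in [1], learning rules return a member of the class. Rules that aggregate hypotheses can be more powerful, as is known for $p=\infty$ [8–10], and our lower bounds do not apply to them. The proofs are in the appendices.

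## 2 Local worst-case risk and two-point distributions

**Assumption 1.** The space $(\mathcal Z,d_{\mathcal Z})$ is Polish with diameter $D<\infty$, and $\mathcal F$ is a countable class of Borel functions $\mathcal Z\to[0,1]$.

This assumption is in force throughout. Countability serves only to avoid questions of measurability.

The *profile* of $f$ at $z$ is
$$g_{f,z}(r):=\sup\{f(z'):d_{\mathcal Z}(z,z')\le r\}.$$
We set $R_{\varrho,\infty}(P,f):=\mathbf E_P\,g_{f,Z}(\varrho)$, the adversarial risk. The parameters then range over $\Pi:=[0,\infty)\times[1,\infty]$. We use the following duality theorem [11, 12].

**Proposition 1.** For $\varrho>0$ and $p<\infty$,
$$R_{\varrho,p}(P,f)=\min_{\lambda\ge0}\{\lambda\varrho^p+\mathbf E_P\varphi_{\lambda,f}\},\qquad \varphi_{\lambda,f}(z):=\sup_{z'}\{f(z')-\lambda d_{\mathcal Z}^p(z,z')\}.$$

**Definition 1.** Let
$$\Delta_n(\varrho,p):=\sup_{k\ge n}\ \sup_P\ \mathbf E\sup_{f\in\mathcal F}|R_{\varrho,p}(P_k,f)-R_{\varrho,p}(P,f)|.$$
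The class *generalizes* at $(\varrho,p)$ if $\Delta_n(\varrho,p)\to0$. The remaining points of $\Pi$ form its *failure region*.

Local minimax ERM over any subclass of $\mathcal F$ has expected excess risk at most $2\Delta_n$, plus its optimization error.

### 2.1 General distributions vs. two-point distributions

A *two-point distribution* is one with at most two atoms and no other mass.

**Proposition 2.** If $P$ has finite support, then
$$R_{\varrho,p}(P,f)=\sup\sum_j\pi_jR_{\varrho,p}(Q_j,f),$$
where the supremum is over all representations of $P$ as a finite mixture $\sum_j\pi_jQ_j$ of two-point distributions.

Consequently, if the risks of two hypotheses differ by at most $\eta$ at all two-point distributions on a finite set, then they differ by at most $\eta$ at all distributions on that set. The proof uses the classical description of the extreme points of a set of measures with one moment constraint [13].

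**Remark 1.** Point masses are not enough. Let $\mathcal Z=\mathbb N\cup\{\star\}$, with distance $1$ between distinct integers and distance $3$ from each integer to $\star$. Let $\mathcal F$ consist of the indicators of nonempty finite subsets of $\mathbb N$, and take $\varrho=p=1$. All hypotheses have risk $1$ at $\delta_i$ and risk $1/3$ at $\delta_\star$. At $(\delta_i+\delta_\star)/2$, however, the risk is $5/6$ if $f(i)=1$ and $2/3$ otherwise.

### 2.2 An illustrative example: complexity at a distance

Let $\mathbb S$ be the unit sphere of $\ell^2$ with the angular metric. Fix $0<\theta<\pi/2$. Let $g_0\le g_1$ be nondecreasing $L$-Lipschitz functions $[0,\infty)\to[0,1]$ that are equal and constant on $[\theta,\infty)$.

Partition $\mathbb N$ into blocks $B_1,B_2,\dots$ with $|B_m|=2m$. Hypotheses are indexed by the sets $A\subset B_m$ with $|A|=m$, for all $m$. Choose an orthonormal system containing a vector $e_i$ for each integer $i$ and a *pole* $u_A$ for each $A$. Define
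$$t_A(z):=|\arcsin\langle z,u_A\rangle|,\qquad \chi_A(z):=\min\Big\{1,\ \max_{i\in A}\frac{\langle z,e_i\rangle_+}{\cos\theta}\Big\},$$
$$f_A(z):=\chi_A(z)\,g_0(t_A(z))+(1-\chi_A(z))\,g_1(t_A(z)).\tag{1}$$
These functions are uniformly Lipschitz. The idea of giving each hypothesis its own vulnerable locations comes from [8].

The adversary gains by moving mass toward the pole. Membership of $i$ in $A$ matters only if the mass from $e_i$ stops at a latitude where $g_0<g_1$. To make this precise, put
$$\widehat g(\varrho,p):=\sup\{\mathbf E g(T):\ T\ge0,\ \|T\|_p\le\varrho\},\qquad \Gamma(\varrho,p):=\widehat g_1(\varrho,p)-\widehat g_0(\varrho,p).$$

**Proposition 3.** The failure region of the class (1) is $\{\Gamma>0\}$. For every $n$, every learning rule, even a randomized one, has expected excess risk at least $\Gamma(\varrho,p)/4$ under some distribution.

## 3 Guarantees across radii and orders

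### 3.1 A necessary and sufficient condition

**Definition 2.** Distributions $Q_1,\dots,Q_m$ are *$\gamma$-shattered* at $(\varrho,p)$ if there are levels $s_1,\dots,s_m$ with the following property. For each $A\subset\{1,\dots,m\}$, some $f_A\in\mathcal F$ satisfies
$$R_{\varrho,p}(Q_i,f_A)\le s_i-\gamma\quad(i\in A),\qquad R_{\varrho,p}(Q_i,f_A)\ge s_i+\gamma\quad(i\notin A).$$
The *two-point dimension* $\dim_{\varrho,p}(\gamma)$ is the supremum of $m$ over shattered families of two-point distributions.

A single dominating hypothesis can make a complicated class trivial to learn. We therefore measure the difficulty of learning by the hardest finite subclass:
$$\mathcal E_n(\varrho,p):=\sup_{\mathcal G\subset\mathcal F\text{ finite}}\ \inf_{\widehat f}\ \sup_P\ \Big[\mathbf E R_{\varrho,p}(P,\widehat f)-\min_{f\in\mathcal G}R_{\varrho,p}(P,f)\Big].$$
The infimum is over randomized rules that use $n$ examples and take values in $\mathcal G$.

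**Theorem 1.** There is an absolute constant $C$ such that the following hold for all $(\varrho,p)\in\Pi$ and $\varepsilon,\gamma\in(0,1/2]$.

(a) If $v:=1+\dim_{\varrho,p}(\varepsilon/22)$ is finite and $n\ge Cv\varepsilon^{-2}\log^2(v/\varepsilon)$, then $\Delta_n(\varrho,p)\le\varepsilon$.

(b) If $m$ arbitrary distributions are $\gamma$-shattered and $m\ge Cn\gamma^{-4}\log(1/\gamma)$, then $\mathcal E_n(\varrho,p)\ge\gamma/4$.

Since $\mathcal E_n\le2\Delta_n$, the following are therefore equivalent:

- $\mathcal F$ generalizes at $(\varrho,p)$;
- $\mathcal E_n(\varrho,p)\to0$;
- $\dim_{\varrho,p}(\gamma)<\infty$ for every $\gamma>0$.

**Remark 2.** Both bounds are linear in the dimension up to logarithms. We do not claim that the powers of $\varepsilon$ and $\gamma$ are optimal. The dimension $\dim_{\varrho,p}(\gamma)$ is at most the binary logarithm of the sup-norm covering number of $\mathcal F$ at scale $\gamma/2$. It can be finite when that covering number is infinite, as happens for the class (1).

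### 3.2 The shape of the failure region

**Assumption 2.** The space $\mathcal Z$ is geodesic, and the functions in $\mathcal F$ have a common Lipschitz constant.

Our main result lists all possible failure regions.

**Theorem 2.** A set $U\subset\Pi$ is the failure region of some problem satisfying Assumptions 1 and 2 if and only if the following three conditions hold.

(a) $U$ is open in $\Pi$, and its radii are bounded.

(b) $U$ contains all or none of the edge $\{0\}\times[1,\infty]$.

(c) For every $(\varrho,p)\in U$ there is $r\ge0$ such that $U$ contains both the segment from $(\varrho,p)$ to $(r,p)$ and the set $\{r\}\times[p,\infty]$.

If all radii in $U$ are smaller than $\pi/2$, one can take a $1$-Lipschitz class on $\mathbb S$.

The reason for (c) is that a failure at order $p$ can be traced to one transport distance $r$ at which the class is complex. At radius $r$, raising the order does not hide this complexity. The distance $r$ can lie on either side of $\varrho$.

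### 3.3 Example regions

Condition (c) does not restrict the behavior in $\varrho$ at a fixed order.

**Corollary 1.** Let $G\subset[0,\infty)$ be any closed set containing $[\theta,\infty)$, where $0<\theta<\pi/2$. There is a $1$-Lipschitz class on $\mathbb S$ such that, for every $p\in[1,\infty]$:

- if $\varrho\in G$, then $\Delta_n(\varrho,p)=O(n^{-1/2}\log^{3/2}n)$;
- if $\varrho\notin G$, then the worst-case expected excess risk of every learning rule is bounded away from zero.

For instance, ERM can have a nearly parametric rate at all radii in $[0,1/2]$ and at radius $1$, while no rule learns the class at any radius in between.

The order is more constrained than the radius.

**Corollary 2.** Under Assumption 2, a class that generalizes at all radii for order $q$ does so for every $p\le q$. The largest such order can be any number in $[1,\infty]$. At a single positive radius, however, the orders at which a class generalizes can form any closed subset of $[1,\infty]$.

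### 3.4 Monotonicity under a covering condition

In the class (1), different hypotheses have their worst instances far apart. The next result shows that this is the only obstacle to monotonicity in $\varrho$.

Call $\mathcal Z_0\subset\mathcal Z$ an *$a$-net of peaks* if every $f\in\mathcal F$ satisfies $g_{f,z}(a)=\sup f$ for some $z\in\mathcal Z_0$. The centers of any finite cover of $\mathcal Z$ by closed balls of radius $a$ form such a net, whatever the class.

**Theorem 3.** Suppose that there is an $a$-net of peaks with $N<\infty$ points. Then, for $p<\infty$ and $a<\varrho<\varrho'\le D$,
$$\Delta_n(\varrho',p)\le\frac{D^p}{\varrho^p-a^p}\left(\Delta_n(\varrho,p)+6\sqrt{\frac{\log(3nN)}{n}}\right).$$

For $\mathcal Z\subset\mathbb R^d$, take $a=\varrho/2$ and $N\le(1+4D/\varrho)^d$. Thus, for every class, a convergence rate at one positive radius carries over to all larger radii, up to a term of order $\sqrt{(d+\log n)/n}$. The constants depend only on $D/\varrho$ and $p$. In this sense, the suggestion made in [1] is correct in finite dimension.

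**Remark 3.** The sphere $\mathbb S$ is covered by two balls of radius $\pi/2$. On $\mathbb S$, generalization at a finite order is therefore monotone above radius $\pi/2$. By Corollary 1, it is arbitrary below that radius.

The linear dependence on $d$ is also necessary. For each $\varepsilon>0$, Appendix B.7 gives versions of Corollary 1 on $d$-dimensional spheres. At radii in $G$, a sample size independent of $d$ ensures $\Delta_n\le\varepsilon$. At every other radius, reaching a fixed accuracy requires $\Omega(d)$ examples.

## 4 Application: classification with the 0–1 loss

Let $\mathcal Z=\mathcal X\times\mathcal Y$ with $|\mathcal Y|\ge2$, equipped with any metric allowed by Assumption 1. Let $\mathcal F$ consist of the losses $f_h(x,y)=\mathbf 1\{h(x)\ne y\}$ of classifiers $h\in\mathcal H$.

Two instances with the same feature and different labels form a $0$-net of peaks. By Theorem 3, generalization is monotone in $\varrho>0$ for each finite order. The threshold turns out not to depend on the order.

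Define the *margin* of $h$ at $z$ by
$$m_h(z):=\inf\{d_{\mathcal Z}(z,z'):f_h(z')=1\}.$$
Call $r>0$ *tame* if, for every $\gamma>0$, the ordinary fat-shattering dimension at scale $\gamma$ of
$$\mathcal M_{z,r}:=\{m_h:\ h\in\mathcal H,\ m_h(z)\ge r\}$$
is bounded uniformly in $z$. Every number larger than a tame number is tame, and so is every $r>D$. Let $\varrho_c$ be the infimum of the tame numbers.

**Theorem 4.** For every $\varrho>0$ and $1\le p<\infty$, the class generalizes at $(\varrho,p)$ if and only if $\varrho\ge\varrho_c$.

Thus a larger radius restores uniform convergence in only one way. It drives to $1$ the risk of the classifiers whose margins on the data are all small.

**Remark 4.** Take $\mathcal X$ and $\mathcal H$ as in Remark 1, but put $\star$ at distance $c\in[1,3]$ from the integers. Use the metric $\max\{d_{\mathcal X}(x,x'),3|y-y'|\}$ on $\mathcal X\times\{0,1\}$. Every classifier has margin $c$ at $(\star,0)$, and no margin is larger. The margins at the points $(i,0)$ are shattered, so $\varrho_c=c$. At $p=\infty$, all hypotheses have the same risk once $\varrho\ge1$. Hence Theorem 4 does not extend to $p=\infty$.

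## A Proofs for Section 2

We omit the subscripts of $R$ when they are fixed.

### A.1 Preliminary facts

Write $R(P,f)=\min_\lambda\mathbf E_P\ell_{\lambda,f}$ with $\ell_{\lambda,f}=\lambda\varrho^p+\varphi_{\lambda,f}$. If $\varrho=0$ or $p=\infty$, take $\ell_{\lambda,f}(z)=g_{f,z}(\varrho)$ for all $\lambda$. Each $\ell_{\lambda,f}$ takes values in an interval of length $1$.

**(F1)** The map $P\mapsto R(P,f)$ is concave and $1$-Lipschitz in total variation, being a minimum of linear maps with that Lipschitz constant.

**(F2)** For each $\eta>0$ there is a set $\Lambda_\eta$ of at most $\lceil1/\eta\rceil$ values such that, for all $P$ and $f$,
$$R(P,f)\le\min_{\lambda\in\Lambda_\eta}\mathbf E_P\ell_{\lambda,f}\le R(P,f)+\eta.$$
Indeed, an optimal $\lambda$ has $\lambda\varrho^p\le1$. Round this number up to a positive multiple of $\eta$, and note that $\varphi_{\lambda,f}$ is nonincreasing in $\lambda$.

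**(F3)** We have $\varphi_{\lambda,f}(z)=\sup_{0\le r\le D}\{g_{f,z}(r)-\lambda r^p\}$. Thus the risk depends on $f$ only through its profiles, is monotone in them, and commutes with adding a constant. If every atom of a finitely supported $P$ has the same continuous profile $g$, then $R(P,f)=\widehat g(\varrho,p)$. This follows from Proposition 1 applied to $\delta_0$ on $[0,D]$, and is immediate when $\varrho=0$ or $p=\infty$.

### A.2 Proof of Proposition 2

The cases $\varrho=0$ and $p=\infty$ follow from linearity. In the other cases, the inequality $\ge$ is (F1).

For the reverse inequality, take a law $M$ of $(Z,Z')$ with first marginal $P$ and $\mathbf E_M c\le0$, where $c=d_{\mathcal Z}^p(Z,Z')-\varrho^p$. Apply Carathéodory's theorem conditionally on each value of $Z$. This makes $M$ finitely supported without changing $\mathbf E_Mc$ or $\mathbf E_Mf(Z')$.

If an atom of $M$ has $c>0$, then another has $c<0$. Some probability measure on these two atoms gives $c$ mean zero. Subtract from $M$ the largest multiple of it that leaves a nonnegative measure. This removes an atom and preserves the integral of $c$. Repeat until only atoms with $c\le0$ remain.

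We obtain $M=\sum_j\pi_jM_j$, where each $M_j$ has at most two atoms and $\mathbf E_{M_j}c\le0$. The first marginals $Q_j$ satisfy $P=\sum_j\pi_jQ_j$ and
$$\mathbf E_Mf(Z')\le\sum_j\pi_jR(Q_j,f).\qquad\square$$

### A.3 Proof of Proposition 3

We use Theorem 1(a), whose proof does not rely on this proposition.

*The case $\Gamma(\varrho,p)=0$.* We have $g_0\circ t_A\le f_A\le g_1\circ t_A$. The function $t_A$ is $1$-Lipschitz, and it increases at unit speed along a geodesic toward the nearer of $\pm u_A$. Hence
$$g_0(r)\le g_{f_A,z}(r)\le g_1(r)+Lt_A(z).$$
By (F3), a distribution $Q$ on $\{z,z'\}$ satisfies
$$0\le R(Q,f_A)-\widehat g_0(\varrho,p)\le L\max\{t_A(z),t_A(z')\}.\tag{2}$$
Bessel's inequality gives $\sum_At_A(z)^2\le\pi^2/4$. So the right side of (2) is at least $\gamma$ for at most $5L^2/\gamma^2$ sets $A$.

Suppose that $k\ge1$ two-point distributions are $\gamma$-shattered. On one side of the level $s_1$, there are $2^{k-1}$ hypotheses whose risks at $Q_1$ differ from $\widehat g_0(\varrho,p)$ by at least $\gamma$. Therefore
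$$\dim_{\varrho,p}(\gamma)\le\log_2(1+10L^2/\gamma^2),\tag{3}$$
and the class generalizes.

*The lower bound.* If $i\in A$, then $\chi_A=1$ within distance $\theta$ of $e_i$, so the profile of $f_A$ at $e_i$ is $g_0$. If $i\notin A$, then $\chi_A=0$ on the geodesic from $e_i$ to $u_A$, so the profile is $g_1$.

Let $m\ge2n$. Choose $A$ uniformly among the $m$-subsets of $B_m$, and let $P_A$ be uniform on $\{e_i:i\in A\}$. By (F3) and (F1), for every index set $A'$,
$$R(P_A,f_A)=\widehat g_0(\varrho,p),\qquad R(P_A,f_{A'})\ge\widehat g_0(\varrho,p)+\frac{|A\setminus A'|}{m}\,\Gamma(\varrho,p).$$
Given the sample, each unseen element of $B_m$ belongs to $A$ with probability at most $1/2$. The set $\widehat A$ chosen by the learner has at most $m$ elements in $B_m$. Thus $\mathbf E|A\cap\widehat A|\le(m+n)/2\le3m/4$, and the expected excess risk is at least $\Gamma(\varrho,p)/4$. Applying this to ERM shows that the class does not generalize where $\Gamma>0$. $\square$

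## B Proofs for Section 3

### B.1 A counting lemma

The following is the counting argument of [6], stated for an arbitrary graph.

Fix a simple graph on $k\ge2$ colors. A set $H$ of words of length $m$ over these colors is *separated* if any two distinct words have adjacent colors in some coordinate. A *cube* of $H$ is a set $I$ of coordinates together with an edge $E_i$ for each $i\in I$, such that every pattern in $\prod_{i\in I}E_i$ is the restriction of a word of $H$. Its dimension is $|I|$.

**Lemma 1.** If $H$ is separated and all its cubes have dimension at most $v$, then
$$\log_2|H|\le(v+1)\log_2^2(mk^2).$$

*Proof.* Put $M=mk^2$. We show by induction that $|H|\ge M^j$ forces at least $2^j$ cubes. For $j=0$, use the empty cube.

For $j\ge1$, form at least $(M^j-1)/2$ disjoint pairs of words. Assign to each pair a coordinate and an edge that separate it. There are at most $(M-2)/2$ possible assignments, so at least $M^{j-1}$ pairs share one, say $(i,\{x,y\})$.

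The subfamilies with colors $x$ and $y$ at coordinate $i$ each have at least $2^{j-1}$ cubes, none of which uses $i$. A cube common to both yields a further cube of $H$, obtained by adding $(i,\{x,y\})$. So $H$ has at least $2^j$ cubes.

There are at most $M^v$ possible cubes of dimension at most $v$. Hence $\lfloor\log_M|H|\rfloor\le v\log_2M$, which gives the claim. $\square$

### B.2 Proof of Theorem 1

*Part (a).* Put $\eta=\varepsilon/11$. For a finite set $S\subset\mathcal Z$, define the distance between $f$ and $f'$ as the supremum of $|R(Q,f)-R(Q,f')|$ over all distributions $Q$ on $S$. Let $\mathcal N_n(\eta)$ be the largest covering number of $\mathcal F$ at radius $3\eta$ in these distances, over all $|S|\le2n$.

We first bound the deviation in terms of $\mathcal N_n(\eta)$. By (F2),
$$|R(P,f)-R(P',f)|\le\eta+\max_{\lambda\in\Lambda_\eta}|\mathbf E_P\ell_{\lambda,f}-\mathbf E_{P'}\ell_{\lambda,f}|.\tag{4}$$
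Suppose that $2\lceil1/\eta\rceil e^{-2n\eta^2}\le1/2$, and let $P_n'$ come from an independent sample. By (4) and Hoeffding's inequality, each fixed $f$ satisfies $|R(P'_n,f)-R(P,f)|\le2\eta$ with probability at least $1/2$. Hence
$$\mathbf P\Big(\sup_f|R(P_n,f)-R(P,f)|>10\eta\Big)\le2\,\mathbf P\Big(\sup_f|R(P_n,f)-R(P_n',f)|>8\eta\Big).$$
Condition on the double sample, fix a cover on its support, and swap the $i$th points of the two samples independently with probability $1/2$. On the last event, some center $f$ of the cover has risk difference greater than $2\eta$. By (4), some $\lambda\in\Lambda_\eta$ then gives $|\mathbf E_{P_n}\ell_{\lambda,f}-\mathbf E_{P_n'}\ell_{\lambda,f}|>\eta$. Hoeffding's inequality for the swaps and a union bound yield
$$\mathbf E\sup_f|R(P_n,f)-R(P,f)|\le10\eta+4\lceil1/\eta\rceil\,\mathcal N_n(\eta)\,e^{-n\eta^2/2}.\tag{5}$$

We now bound $\mathcal N_n(\eta)$. By discretizing the weights, choose $O(n^2/\eta)$ two-point distributions on $S$ that approximate every two-point distribution on $S$ within $\eta/2$ in total variation. Associate with $f$ the word $(\lfloor R(Q,f)/\eta\rfloor)_Q$, indexed by the chosen distributions. Call two colors adjacent if they differ by at least $2$, and take a maximal separated set of these words.

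The distributions in any cube are $(\eta/2)$-shattered. By Lemma 1, the logarithm of the number of selected words is $O(v\log^2(n/\eta))$.

Choose one hypothesis for each selected word. By maximality, every $f$ is within $2\eta$ of one of them at all the chosen distributions. By (F1), it is within $3\eta$ at all two-point distributions on $S$. By Proposition 2, it is within $3\eta$ at all distributions on $S$. Thus $\log\mathcal N_n(\eta)=O(v\log^2(n/\eta))$. For every sample size in the stated range, the right side of (5) is at most $11\eta=\varepsilon$.

*Part (b).* Set
$$K=\lceil1/\gamma\rceil,\qquad \kappa=\frac{\gamma}{2K},\qquad q=\lceil e^2/\kappa\rceil,\qquad k=\Big\lceil\frac{n\log(2qK)}{\kappa}\Big\rceil.$$
For $C$ large enough we have $m\ge qk$. Arrange $qk$ of the shattered distributions in $k$ groups of size $q$, and consider the index sets with one element in each group.

A uniformly random such set shares at least $j=\lceil\kappa k\rceil$ elements with a fixed one with probability at most $\binom kjq^{-j}\le e^{-\kappa k}$. Greedy selection therefore gives a family $\mathcal A$ of at least $e^{\kappa k}$ sets whose pairwise intersections are smaller than $\kappa k$. Let $\mathcal G=\{f_A:A\in\mathcal A\}$.

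By (F2), each $i\in A$ has some $\lambda\in\Lambda_\gamma$ with $\mathbf E_{Q_i}\ell_{\lambda,f_A}\le s_i$. One value of $\lambda$ works for all $i$ in a subset $T_A\subset A$ of size at least $k/K$. Let $P_A$ and $\bar s_A$ be the averages of $Q_i$ and $s_i$ over $T_A$. Then $R(P_A,f_A)\le\bar s_A$.

Any other $B\in\mathcal A$ contains at most a fraction $\kappa K=\gamma/2$ of $T_A$. By concavity, and because $s_i+\gamma\le1$,
$$R(P_A,f_B)\ge\frac1{|T_A|}\sum_{i\in T_A\setminus B}(s_i+\gamma)\ge\bar s_A+\frac\gamma2.$$
So any output other than $f_A$ has excess risk at least $\gamma/2$ under $P_A$.

Finally, $P_A\le qK\bar Q$, where $\bar Q$ is the average of all $qk$ distributions. For any rule,
$$\frac1{|\mathcal A|}\sum_{A\in\mathcal A}P_A^{\otimes n}(\widehat f=f_A)\le\frac{(qK)^n}{|\mathcal A|}\le\frac12.$$
Hence $\mathcal E_n\ge\gamma/4$. $\square$

### B.3 Proof of Theorem 2: necessity

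Let $L$ be the common Lipschitz constant. Since $\mathcal Z$ is geodesic, all profiles belong to the set $\mathcal K$ of nondecreasing $L$-Lipschitz functions $[0,D]\to[0,1]$. This set is compact in the sup norm.

For $w\in[0,1]$ and $\tau=(g,g')\in\mathcal K^2$, define
$$V_{\varrho,p}(w,\tau):=\sup\mathbf E\,[Ig(T)+(1-I)g'(T)].$$
The supremum is over joint laws with $I\sim\mathrm{Bernoulli}(w)$, $T\in[0,D]$ and $\|T\|_p\le\varrho$. For finite $p$, this quantity is concave in $\varrho^p$. If also $\varrho>0$, Lagrange duality gives
$$V_{\varrho,p}(w,\tau)=\min_{\lambda\ge0}\Big\{\lambda\varrho^p+w\max_r[g(r)-\lambda r^p]+(1-w)\max_r[g'(r)-\lambda r^p]\Big\}.\tag{6}$$
If $\varrho=0$ or $p=\infty$, then $V$ is the weighted average of the two profiles at $\min\{\varrho,D\}$. In all cases, $V$ is $1$-Lipschitz in $w$ and in $\tau$, and (F3) gives
$$R_{\varrho,p}(w\delta_z+(1-w)\delta_{z'},f)=V_{\varrho,p}\big(w,(g_{f,z},g_{f,z'})\big).$$

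**Lemma 2.** For fixed $w$ and $\tau$, the map $(\varrho,p)\mapsto V_{\varrho,p}(w,\tau)$ is continuous on $\Pi$.

*Proof.* Rescaling $T$ shows that it is $L$-Lipschitz in $\varrho$. Let $p<q\le\infty$ and $K\ge1$. If $\|T\|_p\le\varrho$, then truncation at $K^{1/p}\varrho$ changes $T$ with probability at most $1/K$. The truncated variable has $q$-norm at most $\varrho K^{1/p-1/q}$. Hence
$$0\le V_{\varrho,p}-V_{\varrho,q}\le K^{-1}+L\varrho\,(K^{1/p-1/q}-1).$$
Let $1/p-1/q\to0$, and then let $K\to\infty$. $\square$

The next lemma traces a failure to two limiting pairs of profiles. It is analogous to the extraction of independence pairs in topological dynamics [14].

**Lemma 3.** If $(\varrho,p)$ lies in the failure region $U$, then there are $w\in[0,1]$ and $\tau_0,\tau_1\in\mathcal K^2$ such that:

(i) $V_{\varrho,p}(w,\tau_1)>V_{\varrho,p}(w,\tau_0)$;

(ii) whenever $V_{\varrho',p'}(v,\tau_1)>V_{\varrho',p'}(v,\tau_0)$ for some $v\in[0,1]$, we have $(\varrho',p')\in U$.

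*Proof.* By Theorem 1, $\dim_{\varrho,p}(\gamma)=\infty$ for some $\gamma>0$. Partition $[0,1]\times\mathcal K^2$ into finitely many cells of diameter at most $\eta<\gamma/2$. Join two cells if they contain points that have the same weight and whose values of $V_{\varrho,p}$ differ by at least $2\gamma$. No cell is joined to itself.

Take $m$ shattered distributions $w_i\delta_{z_i}+(1-w_i)\delta_{z_i'}$. Associate with each shattering hypothesis $f$ the word whose $i$th color is the cell of $(w_i,g_{f,z_i},g_{f,z_i'})$. These $2^m$ words are separated. By Lemma 1, they have cubes whose dimension tends to infinity with $m$. There are finitely many edges, so one edge occurs on all coordinates of arbitrarily large cubes.

Choose two points that witness this edge, and let $\eta\to0$ along a sequence for which they converge. The limits $(w,\tau_0)$ and $(w,\tau_1)$, suitably ordered, satisfy (i).

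By construction, for every $\eta'>0$ there are arbitrarily many pairs $(z_i,z_i')$ on which $\mathcal F$ realizes, within $\eta'$, every assignment of $\tau_0$ and $\tau_1$. Suppose that the difference in (ii) equals $4\eta'$. Then the distributions $v\delta_{z_i}+(1-v)\delta_{z_i'}$ are $\eta'$-shattered at $(\varrho',p')$, and Theorem 1 gives (ii). $\square$

Lemmas 2 and 3 show that $U$ is open. For $\varrho\ge D$, every risk equals $\sup f$, so the radii in $U$ are bounded. This proves (a). Condition (b) holds because $R_{0,p}$ does not depend on $p$. Condition (c) is immediate when $\varrho=0$ or $p=\infty$.

Now let $(\varrho,p)\in U$ with $\varrho>0$ and $p<\infty$. Take $w$ and $\tau_j=(g_j,g_j')$ from Lemma 3. Put $b=\varrho^p$ and $u_j(t)=V_{t^{1/p},p}(w,\tau_j)$. Let $\lambda$ attain the minimum in (6) for $\tau_0$, and define
$$\alpha_j=\max_r[g_j(r)-\lambda r^p],\qquad \alpha_j'=\max_r[g_j'(r)-\lambda r^p],\qquad c_j(v)=v\alpha_j+(1-v)\alpha_j'.$$
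Let $r$ and $r'$ attain $\alpha_1$ and $\alpha_1'$, and put $b_v=vr^p+(1-v)(r')^p$. By (i) and (6),
$$c_1(w)\ge u_1(b)-\lambda b>u_0(b)-\lambda b=c_0(w).\tag{7}$$
After exchanging the two atoms if necessary, we may assume that $\alpha_1>\alpha_0$. We build the path in three steps.

*Step 1: change the budget.* Using the distances $r$ and $r'$ gives $u_1(b_w)-\lambda b_w\ge c_1(w)$. By (7) and concavity, every $t$ between $b$ and $b_w$ satisfies
$$u_1(t)-\lambda t>c_0(w)\ge u_0(t)-\lambda t.$$
So $(t^{1/p},p)\in U$ by (ii).

*Step 2: change the weight.* The affine function $c_1-c_0$ is positive at $w$ and at $1$. Hence, for $v\in[w,1]$,
$$V_{b_v^{1/p},p}(v,\tau_1)\ge\lambda b_v+c_1(v)>\lambda b_v+c_0(v)\ge V_{b_v^{1/p},p}(v,\tau_0).$$
So $(b_v^{1/p},p)\in U$. Since $b_1=r^p$, the first two steps cover the segment from $(\varrho,p)$ to $(r,p)$.

*Step 3: raise the order.* For every $q\in[p,\infty]$,
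$$V_{r,q}(1,\tau_1)\ge g_1(r)=\lambda r^p+\alpha_1>\lambda r^p+\alpha_0\ge V_{r,p}(1,\tau_0)\ge V_{r,q}(1,\tau_0).$$
So $(r,q)\in U$, which proves (c). $\square$

### B.4 Proof of Theorem 2: sufficiency

If $U$ is empty, take a single hypothesis. Otherwise, rescale the metric so that all radii in $U$ are smaller than $\pi/2$. We claim that each point of $U$ lies in a set $\{\Gamma>0\}\subset U$ of the form in Proposition 3.

The claim implies the theorem. The sets $\{\Gamma>0\}$ are open by Lemma 2, so countably many of them cover $U$. Multiply the $k$th associated class $\mathcal F_k$ by a positive constant to make it $1$-Lipschitz with values in $[0,1/k]$. The union of these classes satisfies, for every $K$,
$$\sup_k\Delta_n^{\mathcal F_k}\le\Delta_n\le\sum_{k\le K}\Delta_n^{\mathcal F_k}+\frac1K.$$
Its failure region is therefore $U$.

To prove the claim, fix $(\varrho_0,p_0)\in U$. We may ignore the requirement that $g_0$ and $g_1$ take values in $[0,1]$, since a common increasing affine map restores it.

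*Boundary cases.* If $U$ meets the edge $\varrho=0$, then (a), (b) and compactness give $[0,\delta_0]\times[1,\infty]\subset U$ for some $\delta_0>0$. For $\varrho_0=0$, take $g_0(t)=\min\{t,\delta_0\}$ and $g_1\equiv\delta_0$. Then $\{\Gamma>0\}=[0,\delta_0)\times[1,\infty]$.

So assume that $\varrho_0>0$, and take $r$ from (c). If $r=0$, replace it by $\min\{\delta_0,\varrho_0\}$.

If $p_0=\infty$, openness lets us replace $p_0$ by a large finite order and take $r=\varrho_0$. The set constructed below contains $(r,\infty)$, which is the original point. Thus we may assume that $r>0$ and $p_0<\infty$.

*The profiles.* By compactness, we can choose $\delta>0$ so that $a:=\min\{\varrho_0,r\}-\delta>0$ and $\theta:=\max\{\varrho_0,r\}+\delta<\pi/2$, and so that $U$ contains
$$\Pi\cap\Big(\big([a,\theta]\times[p_0-\delta,p_0+\delta]\big)\cup\big([r-\delta,r+\delta]\times[p_0,\infty]\big)\Big).\tag{8}$$
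Let $\beta\ge0$ be smooth and supported in $[r-\delta/2,r+\delta/2]$, with $\beta(r)>0$. On $[a,\theta]$, put
$$g_0(t)=t^{p_0},\qquad g_1(t)=t^{p_0}+\eta\beta(t).$$
Here $\eta>0$ is small enough that $g_1$ is increasing, and it will be reduced further below. Extend both functions by their common value to the right of $\theta$. To the left of $a$, extend both by an affine function $l$ with $l(a)=a^{p_0}$, whose slope exceeds all their slopes on $[a,\theta]$. Then $g_j\le l$ everywhere.

We check four properties.

1. *$\Gamma=0$ if $\varrho\notin(a,\theta)$.* For $\varrho\le a$, we have $\mathbf Eg_j(T)\le l(\mathbf ET)\le l(\varrho)=g_j(\varrho)$. For $\varrho\ge\theta$, both suprema equal $\theta^{p_0}$.

2. *$\Gamma(\varrho,p)=\eta\beta(\varrho)$ if $p\ge q:=p_0+\delta$.* On $[a,\theta]$, the function $g_0$ has a strictly negative second derivative in the variable $t^q$. For small $\eta$, the same holds for $g_1$. Both extensions are concave in $t^q$, and the slopes drop at $a$ and $\theta$. So both functions are concave in $t^q$ everywhere. Jensen's inequality gives $\widehat g_j(\varrho,p)=g_j(\varrho)$.

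3. *$\Gamma=0$ if $1\le p\le q':=p_0-\delta$.* On $[a,\theta]$, the function $g_0$ is strictly convex in $t^{q'}$. Mixing the two endpoints shows that $\widehat g_0(t,q')-g_0(t)$ is bounded away from zero on the support of $\beta$. For small $\eta$, therefore, $g_1(t)\le\widehat g_0(t,q')\le\widehat g_0(t,p)$ for all $t$. The last function is concave and nondecreasing in $t^p$. Jensen's inequality gives $\widehat g_1(\varrho,p)\le\widehat g_0(\varrho,p)$.

4. *$\Gamma(\varrho_0,p_0)>0$.* Since $g_0(t)\le t^{p_0}$ everywhere, we have $\widehat g_0(\varrho_0,p_0)\le\varrho_0^{p_0}$. Since $a<\varrho_0<\theta$, there is a variable $T$ with values in $\{a,r,\theta\}$ such that $\mathbf P(T=r)>0$ and $\|T\|_{p_0}=\varrho_0$. It satisfies $\mathbf Eg_1(T)>\varrho_0^{p_0}$.

Thus $\{\Gamma>0\}$ lies in the set (8), and it contains $(\varrho_0,p_0)$ and $(r,\infty)$. $\square$

### B.5 Proofs of Corollaries 1 and 2

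For Corollary 1, take
$$g_1(t)=\sin(\min\{t,\theta\}),\qquad g_0(t)=g_1(t)-\cos\theta\cdot\operatorname{dist}(t,G).$$
Both functions are nondecreasing. A common increasing affine map puts their values in $[0,1]$ and makes the class (1) $1$-Lipschitz.

For $\varrho\ge\theta$, we have $\Gamma=0$. For $\varrho<\theta$, the tangent to $g_1$ at $\varrho$ has positive slope and lies strictly above $g_1$ at all other points. So $T\equiv\varrho$ is the only maximizer in the definition of $\widehat g_1(\varrho,p)$. The supremum defining $\widehat g_0$ is attained, by weak compactness of the feasible laws on $[0,\theta]$. Hence $\Gamma(\varrho,p)=0$ exactly when $g_0(\varrho)=g_1(\varrho)$, that is, when $\varrho\in G$. Proposition 3 gives the lower bound. The rate follows from (3) and Theorem 1(a).

In Corollary 2, the first statement follows from condition (c). For the second, apply Theorem 2 to $U=(0,1)\times(p_0,\infty]$. For the third, let $O\subset[1,\infty]$ be open, and apply Theorem 2 to
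$$U=\big((1/2,3/2)\times O\big)\cup\big((5/4,3/2)\times[1,\infty]\big).$$
The section of $U$ at $\varrho=1$ is $O$. Other radii follow by rescaling the metric. $\square$

### B.6 Proof of Theorem 3

Put $b=\varrho^p$, $b'=(\varrho')^p$ and $w_0=(b-a^p)/D^p$. Write $P^{w,z}=wP+(1-w)\delta_z$.

**Lemma 4.** Suppose that $g_{f,z}(a)=\sup f$, and let $\varepsilon:=R_{\varrho',p}(P,f)-R_{\varrho',p}(Q,f)\ge0$. Then there is $w\in[w_0,1]$ such that
$$R_{\varrho,p}(P^{w,z},f)-R_{\varrho,p}(Q^{w,z},f)\ge w\varepsilon.$$

*Proof.* Let $F(\lambda)=\mathbf E_P\varphi_{\lambda,f}$ and $H(\lambda)=\varphi_{\lambda,f}(z)$. Both functions are convex and nonincreasing. The slopes of $F$ are at least $-D^p$. Those of $H$ are at least $-a^p$, because $H(\lambda)\ge H(0)-\lambda a^p$.

Let $\lambda_P$ be dual optimal for $P$ at radius $\varrho$. Let $\lambda_Q$ be dual optimal for $Q$ at radius $\varrho'$. By Proposition 1,
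$$R_{\varrho,p}(P,f)\ge R_{\varrho',p}(P,f)-\lambda_P(b'-b),\qquad R_{\varrho,p}(Q,f)\le R_{\varrho',p}(Q,f)-\lambda_Q(b'-b).$$
If $\lambda_P\le\lambda_Q$, the claim holds with $w=1$.

Otherwise, write $-\sigma$ and $-\sigma_0$ for the right derivatives of $F$ and $H$ at $\lambda_Q$. Since $\lambda_Q<\lambda_P$, we have $\sigma\in[b,D^p]$. Also $\sigma_0\in[0,a^p]$. Take
$$w=\frac{b-\sigma_0}{\sigma-\sigma_0}\in[w_0,1].$$
The convex function $\lambda b+wF(\lambda)+(1-w)H(\lambda)$ has right derivative zero at $\lambda_Q$. So $\lambda_Q$ is dual optimal for $P^{w,z}$ at radius $\varrho$. Using the same value for $Q^{w,z}$ gives
$$R_{\varrho,p}(P^{w,z},f)-R_{\varrho,p}(Q^{w,z},f)\ge w\big(\mathbf E_P\varphi_{\lambda_Q,f}-\mathbf E_Q\varphi_{\lambda_Q,f}\big)\ge w\varepsilon.\qquad\square$$

Define
$$X_{w,z}:=\sup_f|R_{\varrho,p}(P^{w,z},f)-R_{\varrho,p}((P_n)^{w,z},f)|.$$
Apply Lemma 4 to $P$ and $P_n$ in the appropriate order, and round $w$ up to a multiple of $1/n$. By (F1),
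$$w_0\sup_f|R_{\varrho',p}(P,f)-R_{\varrho',p}(P_n,f)|\le\frac2n+\max_{w,z}X_{w,z},\tag{9}$$
where $w\in\{1/n,\dots,1\}$ and $z\in\mathcal Z_0$.

Fix $w$ and $z$, and put $k=\lceil n/w\rceil\ge n$. Extend the sample to an infinite i.i.d. sequence, and let $J\sim\mathrm{Binomial}(k,w)$ be independent of it. The measure
$$\frac1k\Big(\sum_{i\le J}\delta_{Z_i}+(k-J)\delta_z\Big)$$
has the law of the empirical distribution of $k$ draws from $P^{w,z}$. Its total variation distance from $(P_n)^{w,z}$ is at most $(|J-kw|+2)/k$. Hence
$$\mathbf EX_{w,z}\le\Delta_n(\varrho,p)+3/\sqrt n.$$

Changing one example changes $X_{w,z}$ by at most $1/n$. The bounded differences inequality and the maximal inequality for sub-Gaussian variables give
$$\mathbf E\max_{w,z}X_{w,z}\le\Delta_n(\varrho,p)+\frac3{\sqrt n}+\sqrt{\frac{\log(nN)}{2n}}.$$
Together with (9), this proves the stated bound at sample size $n$. The right side of that bound is nonincreasing in $n$, so it also covers all larger sample sizes. $\square$

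### B.7 The finite-dimensional example of Remark 3

Use the profiles from Corollary 1, but keep only the block $B_m$. Put $\gamma=\varepsilon/22$, $\xi=2\gamma/(\pi L)$ and $\mu=\min\{1,\xi^2\}/2$.

Choose the at most $4^m$ poles orthogonal to the vectors $e_i$, $i\in B_m$, with pairwise inner products at most $\mu$ in absolute value. Normalized random sign vectors achieve this in total dimension $d=O(m/\mu^2)$.

If $Lt_A(z)\ge\gamma$, then $|\langle z,u_A\rangle|\ge\xi$. The Gram matrix of $k$ such poles has norm at most $1+k\mu$. So $k\xi^2\le1+k\mu$, which gives $k\le2/\xi^2$. This replaces Bessel's inequality in Appendix A.3 and bounds $\dim_{\varrho,p}(\gamma)$ independently of $m$ for $\varrho\in G$.

The lower bound in Appendix A.3 does not use orthogonality between the poles. It gives excess risk at least $\Gamma(\varrho,p)/4$ whenever $n\le m/2$. $\square$

## C Proof for Section 4

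We prove Theorem 4. Put $b=\varrho^p$. For the 0–1 loss, $\varphi_{\lambda,f_h}=(1-\lambda m_h^p)_+$. Jensen's inequality for the lower bound, and the choice $\lambda=D^{-p}$ for the upper bound, give
$$\min\Big\{1,\frac b{\mathbf E_Qm_h^p}\Big\}\le R(Q,f_h)\le1-\frac{\mathbf E_Qm_h^p-b}{D^p}.\tag{10}$$
For $\lambda\le1/b$, the map $m\mapsto(1-\lambda m^p)_+$ is $(p/\varrho)$-Lipschitz. Hence, for $Q$ supported on a finite set $S$,
$$|R(Q,f_h)-R(Q,f_{h'})|\le\frac p\varrho\max_{z\in S}|m_h(z)-m_{h'}(z)|.\tag{11}$$

*Suppose that $\varrho\ge\varrho_c$.* Fix $\eta>0$, and choose $r>\varrho$ with $b/r^p\ge1-\eta$. This $r$ is tame. Let $|S|\le2n$.

By (10), the classifiers whose margins on $S$ are all below $r$ have risk in $[1-\eta,1]$ at every distribution on $S$. One ball covers all of them.

Every other classifier has its margin function in $\mathcal M_{z,r}$ for some $z\in S$. Apply Lemma 1 to the discretized margins, as in Appendix B.2. It covers each of these classes in the sup norm on $S$, at radius $\eta\varrho/p$, by $\exp(O(\log^2n))$ balls. The implied constant is independent of $z$ and $S$ because $r$ is tame.

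By (11), $\log\mathcal N_n(\eta)=O(\log^2n)$. Now (5) gives $\limsup_n\Delta_n\le10\eta$. Since $\eta$ is arbitrary, the class generalizes.

*Suppose that $\varrho<\varrho_c$.* Choose $r>\varrho$ that is not tame. There is $\gamma>0$ such that, for every $k$, some class $\mathcal M_{z^*,r}$ $\gamma$-shatters $k$ points $z_i$, with levels $s_i\in[\gamma,D-\gamma]$. Put
$$w=\min\{b/D^p,\ 1-b/r^p\},\qquad \eta=w\gamma^p/2.$$

Fix two instances with the same feature and different labels. Group the $2^k$ shattering classifiers according to which of these instances they misclassify, and according to an interval $[c,c+\eta]$, with $c\ge r^p$, that contains $m_h(z^*)^p$. The number of groups does not depend on $k$. By the Sauer–Shelah lemma, the largest group shatters, with the same levels, a subset of the points whose size tends to infinity with $k$.

Let $[c,c+\eta]$ be this group's interval, and let $z^\circ$ be an instance that all its members misclassify. For $i$ in the shattered subset, define
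$$v_i=\frac{b-ws_i^p}{c},\qquad Q_i=w\delta_{z_i}+v_i\delta_{z^*}+(1-w-v_i)\delta_{z^\circ}.$$
The choice of $w$ makes all three weights nonnegative. For $h$ in the group, (10) gives two implications:

- If $m_h(z_i)\le s_i-\gamma$, then $\mathbf E_{Q_i}m_h^p\le b-w\gamma^p+\eta\le b$, so $R(Q_i,f_h)=1$.
- If $m_h(z_i)\ge s_i+\gamma$, then $\mathbf E_{Q_i}m_h^p\ge b+w\gamma^p$, so $R(Q_i,f_h)\le1-w\gamma^p/D^p$.

Thus arbitrarily many distributions are shattered at the fixed scale $w\gamma^p/(2D^p)$. By Theorem 1(b), the class does not generalize. $\square$
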